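# Proportional Multiwinner Voting with Overlapping Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotas on gender, region or party protect groups of candidates, while proportionality protects groups of voters. When the quotas overlap, meeting them exactly can leave half of the electorate unrepresented. We show that a constant violation of each quota removes this conflict, provided that no candidate is nearly indispensable.

Suppose that voters have additive utilities with values in $[0,1]$, and that each candidate lies in at most $\Delta$ groups, each with a lower and an upper quota. Suppose also that some fractional committee meets the quotas while giving every candidate weight at most $1-\eta$. Then some committee of the prescribed size misses each quota by at most $\tilde O(\sqrt\Delta)\cdot\mathrm{poly}(1/\varepsilon,1/\eta)$ seats and lies in the core of Fain, Munagala and Shah, up to a factor $1+\varepsilon$ and one candidate. The bound is independent of the committee size and of the numbers of groups, voters and candidates. The factor $\sqrt\Delta$ is necessary.

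This is an existence result. Assuming only fractional feasibility, we obtain the same proportionality in expected polynomial time, with a violation that also grows logarithmically in the instance size. The main tool is a general method for imposing quotas on rules that elect one candidate per round.

## 1 Introduction

A committee is often expected to be representative in two ways. Its composition should respect quotas on attributes of the candidates, and every group of like-minded voters should have influence in proportion to its size. Formally, $n$ voters choose $k$ out of $m$ candidates. There are $p$ possibly overlapping groups of candidates, and the number of winners from group $j$ should lie between $\ell_j$ and $u_j$.

Celis, Huang and Vishnoi [8] and Bredereck et al. [7] introduced this model and studied how to maximize a total score in it. Feasibility is already NP-hard when a candidate can lie in three groups. The general algorithm of [8] therefore allows the quotas to be violated, with a bound of order at least $\sqrt{u_j\log p}$.

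However, a nearly optimal total score does not protect any particular group of voters. Rules designed for that purpose, such as the single transferable vote (STV) and Greedy Monroe, elect candidates in rounds and react to who has been represented so far. How to add quotas to such rules was left open in [8, Section 4.5]. Later work on proportionality either restricts the constraints to matroids, matchings or packings with large capacities [12], or reduces what voters may claim when the constraints are rigid [18, 19].

We show that overlapping quotas and proportionality are compatible up to an additive violation that does not grow with the election, as long as the quotas leave some room in the choice of candidates. The proof rests on a theorem about rules that elect in rounds. Section 2 describes the results, Section 6 gives the lower bound, and Section 7 proves the main theorem.

## 2 Our Contributions

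**Model.** Each voter $v$ has an additive utility $U_v$, with value in $[0,1]$ for each candidate. We seek a committee $W$ of size $k$ such that
$$\frac1n\sum_v\frac{U_v(O)}{1+U_v(W)}\le 1+\varepsilon$$
for every committee $O$ that meets the quotas. Definition 2 extends this to a larger class of competitors, and we write the resulting condition as $\mathrm{PF}(W)\le1+\varepsilon$. An instance has *room* $\eta$ if some fractional committee meets the quotas and gives each candidate weight at most $1-\eta$.

**Results.** Table 1 summarizes the results.

| Assumption | Guarantee for voters | Violation of each quota | Kind |
|---|---|---|---|
| Room $\eta>0$ | $\mathrm{PF}\le1+\varepsilon$ | $\sqrt\Delta\log^3(2\Delta)\,\mathrm{poly}(\frac1\varepsilon,\frac1\eta)$ | Existence (Thm. 8) |
| Room $1/2$ | $\mathrm{PF}=O(1)$ | $\Omega(\sqrt\Delta)$ | Lower bound (Thm. 7) |
| Fractional feasibility | $\mathrm{PF}\le1+\varepsilon$ | $\Delta\log(2mp)\,\mathrm{poly}(\frac1\varepsilon)$ | Expected polynomial time (Thm. 14) |
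| Fractional feasibility, strict rankings | A quota-aware form of proportionality for solid coalitions | $2\Delta-1$ | Polynomial time (Thm. 16) |

*Table 1: Every committee has exactly $k$ members, and each candidate lies in at most $\Delta$ groups.*

Theorem 8 is the main result. To our knowledge, it is the first guarantee of this kind for general overlapping lower and upper quotas.

Its main ingredient gives one answer to the question about rounds. Suppose a rule fills all but a small fraction of the seats one at a time, drawing each winner from a lottery that meets the quotas on average. The rule may choose each lottery, and the importance of each winner, after seeing all earlier outcomes. If the instance has room, we can cancel a small expected fraction of the seats, measured by importance, so that the others always extend to a committee with constant violation (Theorem 9 and Corollary 10).

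**Techniques.** Randomly rounding a proportional fractional committee leaves some voters unlucky, and they may form a coalition with a valid complaint. Serving them requires a further rounding, which creates new violations and new unlucky voters. The number of such repairs is not bounded by a constant. We control their combined effect in three steps.

1. By duality, a partial committee can be completed if it is not too expensive under any prices on the groups. We prove a law of large numbers for adaptive draws that is uniform over all *sums* of such prices. Cauchy projections reduce a sum to a single price vector.
2. We turn this offline statement into an online cancellation policy, using the value of the offline game as a potential.
3. We take a partial committee of maximum harmonic score among the inexpensive ones, extend it greedily under the policy, and shrink it again. Maximality forces one of the intermediate sets to be proportional.

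**Generality.** The groups are arbitrary, and a quota may be a single seat or a constant fraction of the committee. Lower and upper quotas may coincide. If the quotas have enough additive slack, they are met exactly.

## 3 Preliminaries

For a vector $y$ indexed by candidates, write $y(S)=\sum_{c\in S}y_c$ for a set $S$, and $y(g)=\sum_c y_cg(c)$ for a function $g$. Let $y|_S$ be $y$ with the coordinates outside $S$ set to zero. Put $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

**Definition 1 (Instance).** An instance has a set $C$ of $m$ candidates, a size $k\ge1$, groups $P_1,\dots,P_p\subseteq C$ with integer quotas $0\le\ell_j\le u_j$, and utilities $U_v(c)\in[0,1]$ for $n$ voters. Utilities extend linearly to sets and vectors. Each candidate lies in at most $\Delta$ groups, where $1\le\Delta\le p$.

The *violation* of a committee $W$ is the largest distance from $|W\cap P_j|$ to $[\ell_j,u_j]$. A committee of size $k$ and violation zero is *fair*. We always assume that the polytope
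$$B=\{x\in[0,1]^C:\ x(C)=k,\ \ \ell_j\le x(P_j)\le u_j\text{ for all }j\}$$
is nonempty.

Put $P_0=C$, and let $a_c\in\{0,1\}^{p+1}$ indicate the groups containing $c$. This vector has at most $d=\Delta+1$ ones, and we call it the *type* of $c$. Let $A$ be the matrix with columns $a_c$.

**Definition 2 (Slates and proportional fairness).** A *slate* is a vector $y\in\mathbb R_{\ge0}^C$ that has the same total on each type as some point of $B$. Slates form a polytope containing $B$. For $S\subseteq C$, let $Y_S$ be the set of slates with $y_c\le1$ for all $c\in S$, and put
$$\mathrm{PF}(S)=\max_{y\in Y_S}\ \frac1n\sum_v\frac{U_v(y)}{1+U_v(S)}.$$

Adding candidates to $S$ cannot increase $\mathrm{PF}(S)$.

**Definition 3 (Room and margin).** A point $x^\circ\in B$ has *room* $\eta\ge0$ if $x^\circ_c\le1-\eta$ for all $c$. It has *margin* $D$ if, for every $j\ge1$, we have $x^\circ(P_j)\le u_j-D$, and either $\ell_j=0$ or $x^\circ(P_j)\ge\ell_j+D$.

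We use the score of proportional approval voting, extended to real utilities. For $t>-1$ let $H(t)=\sum_{i\ge1}(\frac1i-\frac1{i+t})$, and put
$$f(S)=\frac1n\sum_vH(U_v(S)).$$
Write $f(K\mid S)=f(S\cup K)-f(S)$. Let $F(z)$ be the expected score of a set that contains each $c$ independently with probability $z_c$. The next lemma adapts familiar inequalities [3, 12].

**Lemma 4 (The harmonic score).** The function $f$ is monotone and submodular, and the following hold.

- (a) If $c\notin S$, then $f(c\mid S)\ge\frac1n\sum_v\frac{U_v(c)}{1+U_v(S)}$.
- (b) If $K\cap S=\emptyset$, then $f(K\mid S)\ge\frac1n\sum_v\frac{U_v(K)}{1+U_v(S\cup K)}$.
- (c) We have $\sum_{c\in S}f(c\mid S-c)\le1$, and $F(sz)\ge F(z)-\ln(1/s)$ for $s\in(0,1]$.
- (d) If $|W|=k$ and no swap of one candidate raises $f(W)$ by more than $\varepsilon/k$, then $\mathrm{PF}(W)\le1+\varepsilon$.

*Proof.* The function $H$ is increasing and concave, so $f$ is monotone and submodular. Also $H(t+1)-H(t)=\frac1{t+1}$, and $\frac1{1+t}\le H'(t)\le\frac2{1+t}$ for $t\ge0$. The lower bound on $H'$ gives (b).

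For $s\in[0,1]$, concavity gives $H(t+s)-H(t)\ge s/(t+1)$, which is (a). It also gives $H(t)-H(t-s)\le s/t$ for $t>0$, and summing proves the first part of (c). The quantity $s\frac{d}{ds}F(sz)$ is an expectation of $\sum_{c\in S}f(c\mid S-c)$, so the second part follows.

For (d), every $c\notin W$ and $c'\in W$ satisfy $f(c\mid W)\le f(c\mid W-c')\le f(c'\mid W-c')+\varepsilon/k$. For $y\in Y_W$ we have $y(C\setminus W)=\sum_{c'\in W}(1-y_{c'})\le k$. Hence
$$\sum_{c\notin W}y_cf(c\mid W)+\sum_{c'\in W}y_{c'}f(c'\mid W-c')\le\sum_{c'\in W}f(c'\mid W-c')+\varepsilon .$$
Now apply (a), (b) and (c). $\square$

**Definition 5 (Domination).** Fix $\gamma\in[0,1/2]$ and let $\rho(t)=t^++\gamma t^-$. For $z,y\in\mathbb R^C_{\ge0}$, write $z\preceq_Dy$ if
$$\sum_cz_c\,\rho(\lambda\cdot a_c)\le\sum_cy_c\,\rho(\lambda\cdot a_c)+D\|\lambda\|_1\qquad\text{for all }\lambda\in\mathbb R^{p+1}.$$

Such relations can be scaled, added and chained, with the errors scaled or added accordingly. They remain true when $z$ decreases or $y$ increases. They depend only on the totals of $z$ and $y$ on each type.

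We use the following rounding fact. Every $x\in[0,1]^C$ can be rounded to $X\in\{0,1\}^C$, keeping its integral coordinates, so that $\|A(X-x)\|_\infty=O(\sqrt d)$. This follows from the $O(\sqrt d)$ discrepancy bound of Guo, Fang and Lu [13] and the reduction from linear to hereditary discrepancy [17]. The Beck–Fiala algorithm [5] achieves error $O(d)$ in polynomial time.

**Lemma 6 (Completion).** Let $x^\circ\in B$ have room $\eta\ge0$, let $\beta\in(0,1)$, and let $\gamma\le\beta\eta$. Suppose that $1_S\preceq_D(1-\beta)y$ for a slate $y$, and that $D\le\beta k$. Then there are $W\supseteq S$ of size $k$ and $x\in B$ with
$$\|A(1_W-\bar x)\|_\infty\le2D+O(\sqrt d),\qquad\text{where }\bar x=(1-\beta)x+\beta x^\circ\in B.$$

*Proof.* Choose $x\in B$ with the type totals of $y$. Then $\bar x\ge(1-\beta)x$ and $1-\bar x_c\ge\gamma$. For any $\lambda$, put $g(c)=\lambda\cdot a_c$. Domination gives
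$$\min_{1_S\le x'\le1}\lambda\cdot A(x'-\bar x)=\sum_{c\in S}g(c)^+-\bar x(g^+)-\sum_c(1-\bar x_c)g(c)^-\le D\|\lambda\|_1 .$$
By the minimax theorem, some $x'$ with $1_S\le x'\le1$ has $\|A(x'-\bar x)\|_\infty\le D$.

Round $x'$. The resulting set contains $S$, and its size is within $D+O(\sqrt d)$ of $k$. Taking $\lambda$ to be the unit vector of $P_0$ shows that $|S|\le(1-\beta)k+D\le k$. So we can correct the size by adding or removing candidates outside $S$. $\square$

## 4 Discussion

### 4.1 What the Guarantee Means

Suppose $\mathrm{PF}(W)\le1+\varepsilon$. Then no coalition $T$ and fair committee $O$ satisfy
$$\frac{|T|}n\,U_v(O)\ge(1+\varepsilon)\big(U_v(W)+1\big)\quad\text{for all }v\in T$$
with one inequality strict. This is the $(\varepsilon,1+\varepsilon)$-core condition of [12].

Slates give a further guarantee in the style of extended justified representation. Take approval utilities and gender parity as the only constraint. If all voters in $T$ approve the same unelected woman and the same unelected man, a slate can put weight $k/2$ on each. By convexity, the voters in $T$ then approve on average at least $\frac{k|T|}{(1+\varepsilon)n}-1$ winners.

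Some violation is unavoidable.

**Example 4.1.** Place $2k$ candidates on a cycle, and require exactly one winner from each adjacent pair. Then $\Delta=2$, and there are just two fair committees, which are disjoint. If two voters approve one of them each, both committees have $\mathrm{PF}\ge k/2$.

### 4.2 The Room Condition

1. **Quotas proportional to the candidate pool.** If $\ell_j\le k|P_j|/m\le u_j$ for all $j$ and $k\le m/2$, the uniform point has room $1/2$. If each quota also has slack $0.05k$, as in [8], Theorem 8 gives an exactly fair committee once $k$ exceeds a bound depending only on $\Delta$ and $\varepsilon$.
2. **Packing constraints.** Suppose there are only upper quotas and no prescribed size. Set $k=m$ and add $2m$ worthless candidates that lie in no group. Weight $1/2$ on each of them gives room $1/2$ and margin $\min_ju_j$. So an exactly feasible $(\varepsilon,1+\varepsilon)$-core outcome exists once all capacities exceed a bound depending only on $\Delta$ and $\varepsilon$.

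## 5 Other Related Work

The closest work is that of Fain, Munagala and Shah [12]. They obtain a $(0,2)$-core for matroids and a $(\delta,8+6/\delta)$-core for matchings. For $p$ general packing constraints, they need capacities $\omega(\log p/\delta^2)$ and incur a logarithmic additive error. Their outcomes are exactly feasible and can be computed efficiently, up to an arbitrarily small loss. Their results do not cover general overlapping lower quotas.

Mavrov, Munagala and Shen [19] and Masařík, Pierczyński and Skowron [18] allow arbitrary exact constraints. There, a coalition may claim only what is compatible with choices made for the other voters. In Example 4.1, any such notion must accept that one voter gets nothing. Without quotas, approximately stable committees exist for monotone preferences [15], and the core of an approval election is nonempty [6].

For score maximization, Chekuri et al. [11] prove nearly logarithmic hardness over bipartite perfect matchings, a special case of exact quotas with $\Delta=2$. Small additive violations have been used in stable matching [20] and multidimensional apportionment [9]. For online balancing without cancellations, the discrepancy of sparse vectors cannot be bounded in terms of their sparsity alone [1, 2].

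Our proofs borrow symmetrization for adapted sequences [23], game values as potentials [22], Cauchy projections and cosine features [14, 21], and the valuation of an element by its marginal gain on arrival [10].

## 6 Lower Bound

The factor $\sqrt\Delta$ is needed even for a weak guarantee, and even when fair committees exist.

**Theorem 7 (Violation $\Omega(\sqrt\Delta)$ is necessary).** For every power of two $k\ge4$, there is an instance with $\Delta=k-1$, room $1/2$ and a fair committee, in which every size-$k$ committee of violation $D$ has $\mathrm{PF}\ge k/(4+32D^2)$.

*Proof.* Let $M$ be a $k\times k$ Hadamard matrix whose first row and column are all ones. The candidates are $X=\{c_1,\dots,c_k\}$ and two further sets $Z^+,Z^-$ of size $k/2$. For $i=2,\dots,k$, require exactly $k/2$ winners from $Z^+\cup\{c_j:M_{ij}=1\}$. Both $X$ and $Z=Z^+\cup Z^-$ are fair, and their average has room $1/2$. One voter approves $X$ and another approves $Z$.

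Let $W$ have size $k$ and violation $D$, and put $s=|W\cap X|$. Take the indicator vector of $W\cap X$ in $\mathbb R^k$, and add $s+2|W\cap Z^+|-k$ to its first coordinate. Call the result $x$. The deviation of group $i$ from its quota is $(Mx)_i/2$, so
$$4kD^2\ge\sum_{i\ge2}(Mx)_i^2=k\|x\|_2^2-\Big(\sum_jx_j\Big)^2=\sum_{j<j'}(x_j-x_{j'})^2\ge(s-1)(k-s-1).$$
The larger of the last two factors is at least $k/4$. Hence $\min(s,k-s)\le1+16D^2$. One voter therefore has utility at most $1+16D^2$, although a fair committee would give her $k$. $\square$

## 7 Main Results

**Theorem 8 (Proportionality with constant violation).** Let $\varepsilon\in(0,1]$, and suppose that $x^\circ\in B$ has room $\eta>0$. For some
$$D=\sqrt\Delta\,\log^3(2\Delta)\cdot\mathrm{poly}(1/\varepsilon,1/\eta),$$
there is a committee $W$ of size $k$ with violation at most $D$ and $\mathrm{PF}(W)\le1+\varepsilon$. If $x^\circ$ also has margin $D$, then $W$ can be taken to be fair.

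We first treat rules that elect in rounds, then derive a rounding lemma, and then prove the theorem.

### 7.1 Rules That Elect in Rounds

An *offer* is a pair $(q,\omega)$ of nonnegative vectors on $C$ with $q(C)\le1$. Making the offer draws candidate $c$ with probability $q_c$, and nobody with the remaining probability. If $\omega(c)>0$, the drawn candidate receives a *seat* of weight $\omega(c)$.

A *protocol* is a finite rooted tree with an offer on each edge. The *total* $Q_w$ of a node $w$ is the sum of the vectors $q$ on its path from the root. A *rule* walks down the tree, making one offer per round, and may stop at any node. After each round, a *policy* may permanently cancel some seats. The rule sees all earlier draws and cancellations. Let $K_c$ be the number of uncancelled seats held by $c$.

**Theorem 9 (Cancellation).** Let $\delta,\gamma\in(0,1/2]$. There is $D_0=\sqrt d\log^3d\cdot\mathrm{poly}(1/\delta,1/\gamma)$ such that every protocol has a policy with the following properties against every rule.

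1. After each round, $(1-\delta)K\preceq_{D_0}\bar Q$, where $\bar Q$ is a convex combination of the totals of the current node and its descendants.
2. The expected weight of the cancelled seats is at most $\delta$ times the expected weight of all seats.

Before proving the theorem, we record its meaning for committees.

**Corollary 10 (Quotas for sequential rules).** Suppose the instance has room $\eta>0$, and let $\delta\in(0,1/2]$. Let a rule make at most $(1-2\delta)k$ offers $(y/k,\omega)$ from a finite menu, where each $y$ is a slate. Some policy satisfies property 2 and ensures that the seat holders always extend to a size-$k$ committee of violation $\sqrt d\log^3d\cdot\mathrm{poly}(1/\delta,1/\eta)$.

*Proof.* Take $\gamma=\delta\eta$. If $\delta k<2D_0$, cancel nothing, since every size-$k$ committee has violation at most $k$. Otherwise property 1 gives $K\preceq_{2D_0}(1-\delta)y$ for a slate $y$, and Lemma 6 applies. $\square$

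The proof of Theorem 9 needs two lemmas about adaptive draws. In round $\tau$, let $q_\tau$ be the lottery, which is determined by the past, and let $c_\tau$ be the draw. If nobody is drawn, put $a_{c_\tau}=0$.

**Lemma 11 (One scale).** Let $\nu\in(0,1)$, $\alpha\in[1/2,1)$ and $L=\ln(11d/\nu^2)$. Let $h:\mathbb Z\to\mathbb R$ have $h(0)=0$ and take values in an interval of length 2. Put $h_\sigma(c)=h(\sigma\cdot a_c)$, and let $N$ be the number of rounds in which somebody is drawn. Then
$$\mathbb E\sup_{\sigma\in\mathbb Z^{p+1}}\Big[\sum_\tau\big(h_\sigma(c_\tau)-q_\tau(h_\sigma)\big)-\frac L\nu\sum_j|\sigma_j|^\alpha\Big]\le6\nu\,\mathbb EN .$$

*Proof.* In each round, make a second independent draw $c'_\tau$ from $q_\tau$ that does not affect the process. Let $N'$ count the nonempty second draws. By Jensen's inequality, it suffices to prove the bound with $q_\tau(h_\sigma)$ replaced by $h_\sigma(c'_\tau)$.

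Put $X(\sigma)=\sum_\tau(h_\sigma(c_\tau)-h_\sigma(c'_\tau))$. Given the past and the unordered pair of draws, each summand is symmetric and at most 2 in absolute value. It is zero if both draws are empty. Since $\cosh(2\nu)\le e^{2\nu^2}$,
$$\mathbb E\exp\big(\nu X(\sigma)-2\nu^2(N+N')\big)\le1 .$$
Let $Z$ be the average of this exponential over a random $\sigma$ whose coordinates are independent and equal $i$ with probability proportional to $e^{-L|i|^\alpha}$. Then $\mathbb E\ln Z\le0$. The normalizing constant of one coordinate is at most
$$1+2e^{-L}\sum_{i\ge1}e^{1-\sqrt i}\le1+11e^{-L}\le e^{\nu^2/d}.$$

The value $X(\sigma)$ depends only on the coordinates of groups that contain a drawn candidate. There are at most $d(N+N')$ such groups. Keeping in $Z$ only the vectors that agree with a given $\sigma$ on these groups yields
$$\nu X(\sigma)-L\sum_j|\sigma_j|^\alpha\le\ln Z+3\nu^2(N+N').$$
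Take the supremum and the expectation, and use $\mathbb EN'=\mathbb EN$. $\square$

A *price list* $G$ is a finite list of vectors $\lambda^i\in\mathbb R^{p+1}$. Put $G(c)=\sum_i\rho(\lambda^i\cdot a_c)$ and $|G|=\sum_i\|\lambda^i\|_1$.

**Lemma 12 (All price lists).** Let $\kappa,\gamma\in(0,1/2]$. There is $D_0=\sqrt d\log^3d\cdot\mathrm{poly}(1/\kappa,1/\gamma)$ with the following property. If a rule creates seats $(c_i,\omega_i)$ and stops with total $Q$, then
$$\mathbb E\sup_G\Big[\sum_i\min\{(1-2\kappa)G(c_i),\omega_i\}-Q(G)-D_0|G|\Big]\le\kappa^3\,\mathbb E\sum_i\omega_i .$$

*Proof.* Fix a price list and put
$$\mu=\frac{1-\gamma}2\sum_i\lambda^i,\qquad\Lambda(c)=\frac{1+\gamma}2\sum_i|\lambda^i\cdot a_c|,\qquad s_j=\sum_i|\lambda^i_j| .$$
Then $G(c)=\Lambda(c)+\mu\cdot a_c$. Also $|\mu\cdot a_c|\le\Lambda(c)$, $G(c)\ge\gamma\Lambda(c)$ and $\sum_js_j=|G|$.

*Step 1: a bounded substitute for $G$.* Suppose $c$ has weight $\omega>0$ in round $\tau$. Its *scale* $\theta=\theta_\tau(c)$ is the integer power of two in $[\frac{4\omega}{\kappa^2\gamma},\frac{8\omega}{\kappa^2\gamma})$. With $\psi(t)=\mathrm{sgn}(t)(1-e^{-|t|})$, define
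$$\varphi_\tau(c)=\frac\theta{1+\kappa}\Big[(1+\kappa\gamma)\,\psi\Big(\frac{\Lambda(c)}\theta\Big)+\psi\Big(\frac{\mu\cdot a_c}\theta\Big)\Big].$$
For weight zero or an empty draw, set $\theta_\tau=\varphi_\tau=0$. We claim that
$$\min\{(1-2\kappa)G(c),\omega\}\le\varphi_\tau(c)\le G(c).\tag{1}$$

The function $\psi$ is odd, increasing and 1-Lipschitz. Hence $\psi(\Lambda(c)/\theta)+\psi(\mu\cdot a_c/\theta)$ lies in $[0,G(c)/\theta]$. Together with $\gamma\Lambda\le G$, this gives the upper bound. If $\Lambda(c)\le\kappa\theta$, then $\psi'\ge1-\kappa$ on $[-\kappa,\kappa]$ gives $\varphi_\tau(c)\ge(1-2\kappa)G(c)$. Otherwise $\varphi_\tau(c)\ge\theta\kappa\gamma\psi(\kappa)/2\ge\theta\kappa^2\gamma/4\ge\omega$. This proves (1).

*Step 2: reduction to single integer vectors.* Put $\nu=\kappa^5\gamma/160$ and $\zeta=\nu/\sqrt d$, and fix a scale $\theta$. In every $\lambda^i$, set to zero the coordinates $j$ with $s_j\le\nu\theta/d$, and mark the resulting quantities with a tilde. This changes $\Lambda(c)$ and $\mu\cdot a_c$ by at most $\nu\theta$.

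Let $\xi_i$ be independent standard Cauchy variables, and let $\mu'=\frac{1+\gamma}2\sum_i\xi_i\tilde\lambda^i$. Then $\mu'\cdot a_c$ is Cauchy with scale $\tilde\Lambda(c)$, so
$$\mathbb E\big[1-\cos(\mu'\cdot a_c/\theta)\big]=\psi\big(\tilde\Lambda(c)/\theta\big).$$

Round the coordinates of $\mu'/(\zeta\theta)$ and $\tilde\mu/(\zeta\theta)$ to adjacent integers, independently and without bias. Call the results $\sigma^{\theta,1}$ and $\sigma^{\theta,2}$. Rounding changes each inner product with $a_c$ by at most $\sqrt d$ in expected absolute value. Put $h^1(i)=1-\cos(\zeta i)$ and $h^2(i)=\psi(\zeta i)$. For every $c$ of scale $\theta$, it follows that
$$\Big|\varphi_\tau(c)-\theta\sum_{e=1,2}b_e\,\mathbb E\,h^e(\sigma^{\theta,e}\cdot a_c)\Big|\le4\nu\theta,\tag{2}$$
where $b_1=\frac{1+\kappa\gamma}{1+\kappa}$ and $b_2=\frac1{1+\kappa}$ lie in $[0,1]$.

Take $\alpha=1-1/(2\log_2d)$. The coordinate $\mu'_j$ is Cauchy with scale at most $s_j$, and $\mathbb E|\xi_1|^\alpha=1/\cos(\pi\alpha/2)\le1/(1-\alpha)$. Unbiased rounding to adjacent integers preserves the expected absolute value. By concavity,
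$$\mathbb E|\sigma_j^{\theta,e}|^\alpha\le\frac1{1-\alpha}\Big(\frac{s_j}{\zeta\theta}\Big)^\alpha .$$
Moreover, $\sigma^{\theta,e}_j=0$ unless $\theta<ds_j/\nu$. Summing a geometric series over the powers of two gives
$$\sum_\theta\theta\,\mathbb E|\sigma_j^{\theta,e}|^\alpha\le O(\log^2d)\Big(\frac{s_j}\zeta\Big)^\alpha\Big(\frac{ds_j}\nu\Big)^{1-\alpha}=O\Big(\frac{s_j\sqrt d\log^2d}\nu\Big).\tag{3}$$

*Step 3: summing over scales.* Apply Lemma 11 to $h^e$, treating draws of scale other than $\theta$ as empty. Let $Z_{\theta,e}\ge0$ be the supremum in that lemma. It does not depend on $G$. By (2) and (3), every outcome and every $G$ satisfy
$$\sum_\tau\big(\varphi_\tau(c_\tau)-q_\tau(\varphi_\tau)\big)\le D_0|G|+\sum_{\theta,e}\theta Z_{\theta,e}+4\nu\sum_\tau\big(\theta_\tau(c_\tau)+q_\tau(\theta_\tau)\big),$$
with $D_0=O(L\sqrt d\log^2d/\nu^2)$. The last two terms have total expectation at most $20\nu\,\mathbb E\sum_\tau\theta_\tau(c_\tau)\le\kappa^3\,\mathbb E\sum_i\omega_i$. The lemma follows from (1). $\square$

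*Proof of Theorem 9.* Put $\kappa=\delta/5$, and take $D_0$ from Lemma 12. The policy keeps a level $x_i\in[0,1]$ for each seat $(c_i,\omega_i)$ created so far.

A *continuation* from a node $w$ is a possibly randomized rule that starts at $w$, faces no cancellations, and names a price list $G$ when it stops. Let $Q$ be the total of its last node, and put $\hat G=(1-2\kappa)G$. Define
$$V(w,x)=\sup\ \mathbb E\Big[\sum_{\text{existing }i}x_i\min\{\hat G(c_i),\omega_i\}+\sum_{\text{new }i}\big(\min\{\hat G(c_i),\omega_i\}-\kappa^3\omega_i\big)-Q(G)-D_0|G|\Big],$$
where the supremum is over all continuations. The function $V$ is finite, and it is convex and continuous in $x$. It is nonnegative, because a continuation can stop at once with the empty list. At the root it is zero, by Lemma 12.

*The policy.* A new seat enters at level 1. After each round, at the new node $w$, replace $x$ by a minimizer of
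$$V(w,x')-\kappa\sum_i\omega_ix'_i\qquad\text{over }0\le x'\le x.$$
Then cancel every seat whose level is below $1-\kappa$.

*Property 2.* Consider
$$\Phi=V(w,x)+\kappa\sum_i\omega_i(1-x_i)-\kappa^3\sum_i\omega_i .$$
A continuation may begin with any offer available to the rule. So making an offer does not increase $\Phi$ in expectation. The minimization does not increase it either. Thus $\mathbb E\Phi\le0$ at the end. Since $V\ge0$, and a cancelled seat has $1-x_i>\kappa$, the expected cancelled weight is at most $\kappa\,\mathbb E\sum_i\omega_i$.

*Property 1.* Consider the levels $x$ after a round. They minimize the policy's objective over the box $[0,x]$. A continuation $\pi$ has a value $V_\pi(x')$ that is affine in $x'$, with slopes $g_i=\mathbb E_\pi\min\{\hat G(c_i),\omega_i\}$. Continuations can be mixed. By the minimax theorem, for every $\xi>0$ some $\pi$ satisfies
$$\min_{0\le x'\le x}\Big[V_\pi(x')-\kappa\sum_i\omega_ix_i'\Big]\ge V(w,x)-\kappa\sum_i\omega_ix_i-\xi .$$
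Equivalently,
$$\big[V(w,x)-V_\pi(x)\big]+\sum_ix_i(g_i-\kappa\omega_i)^+\le\xi,\tag{4}$$
and both terms are nonnegative. Let $\xi\to0$ along a sequence for which $\mathbb E_\pi Q$ converges, and call the limit $\bar Q$. It is a convex combination of the required kind. For an uncancelled seat, (4) and Markov's inequality give
$$\Pr\nolimits_\pi[\hat G(c_i)>\omega_i/2]\le2\kappa+o(1).$$

Fix $\lambda$, and choose $t>0$ with $t\rho(\lambda\cdot a_{c_i})\le\omega_i/2$ for all existing seats. Modify $\pi$ by appending $t\lambda$ to its price list. No seat's term decreases. When $\hat G(c_i)\le\omega_i/2$, the term of seat $i$ rises by $x_i(1-2\kappa)t\rho(\lambda\cdot a_{c_i})$. By (4), the modification raises the value by at most $\xi$. Dividing by $t$ and passing to the limit gives
$$(1-\kappa)(1-2\kappa)^2\sum_cK_c\,\rho(\lambda\cdot a_c)\le\sum_c\bar Q_c\,\rho(\lambda\cdot a_c)+D_0\|\lambda\|_1 .$$
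The factor on the left is at least $1-\delta$. $\square$

### 7.2 Rounding the Harmonic Score

A voter who loses all her representatives can lose about $\ln k$ in harmonic score. Property 2 alone therefore does not bound the loss by a constant. We repair this by giving each cancelled candidate a small chance to return with a larger weight.

**Lemma 13 (Rounding).** Let $\chi,\gamma\in(0,1/2]$, and let every coordinate of $z$ lie in $\{0\}\cup[3/4,1]$. There is a set $S$ with $1_S\preceq_{D_1}z$ and $f(S)\ge F(z)-\chi$, where $D_1=\sqrt d\log^3d\cdot\mathrm{poly}(1/\chi,1/\gamma)$.

*Proof.* Let $X$ be the support of $z$, omitting candidates whom no voter values. Put $\omega_c=\frac1n\sum_vU_v(c)/(1+U_v(X))$, so that $\sum_{c\in X}\omega_c\le1$. Fix $\delta\le1/512$, to be chosen later. Let $r_g=\delta2^{-g-1}$ and $M_g=1/(r_1\cdots r_g)$, with $M_0=1$.

For $c\in X$ and $0\le g\le m$, offer $(c,g)$ can draw only $c$ and has weight $2^gM_g\omega_c$. Its probability is $(1-2\delta)z_c$ if $g=0$, and $r_g$ otherwise. The protocol allows each offer at most once, in any order. All its totals are at most $(1-\delta)z$.

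Use the policy of Theorem 9. The rule makes every offer $(c,0)$. Whenever the seat from $(c,g)$ is cancelled and $g<m$, it also makes the offer $(c,g+1)$. It stops when no offer is pending. The set $S$ of final seat holders satisfies $1_S\preceq_{2D_0}z$.

Let $S_g$ be the set of candidates seated in generation $g$, and let $T_g\subseteq S_g$ contain those whose seat from that generation is cancelled. Then $S\subseteq S_0$, and $\mathbb Ef(S_0)\ge F(z)-4\delta$ by Lemma 4(c).

A cancelled seat triggers at most one offer, whose expected seated weight is twice the cancelled weight. So the expected total cancelled weight $E$ satisfies $E\le\delta(1+2E)$, and $E\le2\delta$. With $e_{v,g}=M_gU_v(T_g)/(1+U_v(X))$, this reads
$$\frac1n\sum_v\sum_g2^g\,\mathbb Ee_{v,g}\le2\delta.\tag{5}$$

Fix a voter $v$. Put $b=1+U_v(X)$, $b_0=1+U_v(S_0)$ and $b_*=1+U_v(S)$. For $g\le m$, consider
$$Z_g=b_0+\sum_{h=1}^g\big(M_hU_v(S_h)-M_{h-1}U_v(T_{h-1})\big).$$
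Each offer $(c,h)$ with $1\le h\le g$ contributes a martingale difference, because $r_hM_h=M_{h-1}$. The offer is made with probability at most $1/M_{h-1}$, so it contributes at most $U_v(c)M_h$ to the variance. The offer $(c,0)$ contributes at most $U_v(c)$. Hence $\mathbb EZ_g=\mathbb Eb_0\ge b/2$ and $\mathrm{Var}\,Z_g\le2M_gb$. Regrouping the terms also gives $Z_g\le M_gb_*+b\,e_{v,g}$.

For $64\le R\le b$, let $g$ be the largest index with $M_g\le\sqrt R$. Then $g\le m$ and $R\ge8M_g$. If $b_*<b/R$, then either $e_{v,g}>1/8$ or $Z_g<b/4$. The inequalities of Markov and Chebyshev give
$$\Pr[b_*<b/R]\le8\,\mathbb Ee_{v,g}+32/\sqrt R.$$
For $R>b$ this probability is zero. Put $R_0=\delta^{-2/3}\ge64$, and integrate against $dR/R$ over $R\ge R_0$. The range of $R$ belonging to $g$ has logarithmic length at most $2\ln(2^{g+2}/\delta)\le2^{g+1}\ln(4/\delta)$. Therefore
$$\mathbb E\Big(\ln\frac b{R_0b_*}\Big)^+\le\frac{64}{\sqrt{R_0}}+16\ln\frac4\delta\,\sum_g2^g\,\mathbb Ee_{v,g}.$$

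Finally, $b_0-b_*\le b\,e_{v,0}$. Splitting the integral below at $b/R_0$ gives
$$H(b_0-1)-H(b_*-1)\le2\int_{b_*}^{b_0}\frac{dt}t\le2R_0e_{v,0}+2\Big(\ln\frac b{R_0b_*}\Big)^+ .$$
Averaging over voters and using (5), we get $\mathbb Ef(S)\ge F(z)-O(\delta^{1/3})$. Take $\delta$ to be a small constant times $\chi^3$, and choose an outcome whose score is at least the mean. $\square$

### 7.3 Proof of Theorem 8

Put
$$\beta=\frac\varepsilon{20},\qquad\gamma=\beta\eta,\qquad\delta=\chi=\beta^2,\qquad t=\frac{1-\beta}{1+\beta}.$$
Take $D_0$ from Theorem 9 and $D_1$ from Lemma 13 for these parameters, and let $D_2=2(D_0+D_1)/\beta$. Call a set $S$ *affordable* if $1_S\preceq_{D_2}ty$ for some slate $y$. The empty set is affordable. Fix an affordable set $S$ of maximum score.

*Step 1: extending $S$.* Put $\pi(c)=\frac1n\sum_vU_v(c)/(1+U_v(S))$ for $c\in S$, and $\pi(c)=0$ otherwise. For $K\subseteq C\setminus S$, put
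$$\omega^K(c)=f(c\mid S\cup K),\qquad\mathrm{val}(K)=\max_{y\in Y_S}y(\pi+\omega^K).$$
Split a slate in $Y_{S\cup K}$ into its parts on $S$, on $K$ and on the remaining candidates. Lemma 4(a) and (b) then give
$$\mathrm{PF}(S\cup K)\le\mathrm{val}(K)+f(K\mid S).\tag{6}$$

Let $\beta'=(1-\delta)t\beta$. Consider the protocol of depth $k$ in which every node before the last level offers all pairs $(\frac{\beta'}k\,y|_{C\setminus S},\ \omega^K)$, with $y$ a vertex of $Y_S$ and $K\subseteq C\setminus S$. Use the policy of Theorem 9.

When the current seat holders are $K$, the rule offers the weights $\omega^K$ together with a vertex attaining $\mathrm{val}(K)$. Seat holders have weight zero, so nobody holds two seats at once. By property 1, every reachable $K$ satisfies
$$1_K\preceq_{2D_0}t\beta\,\bar y|_{C\setminus S}\tag{7}$$
for some $\bar y\in Y_S$. After the last round, we can take $\bar y$ to be the average of the $k$ chosen vertices.

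*Step 2: shrinking again.* For such a pair $(K,\bar y)$, put $X=S\cup K$ and
$$z=\frac{1_X+t\beta\,\bar y|_S}{1+\beta},\qquad\Gamma=f(K\mid S)+t\beta\,\bar y(\pi).$$
The nonzero coordinates of $z$ lie in $[3/4,1]$. Adding (7) to the affordability of $S$ shows that $z\preceq_{(D_2+2D_0)/(1+\beta)}ty'$ for a slate $y'$. Since $(D_2+2D_0)/(1+\beta)+D_1\le D_2$, Lemma 13 rounds $z$ to an affordable set. The maximality of $S$ gives
$$F(z)\le f(S)+\beta^2.\tag{8}$$

We next bound $F(z)$ from below. At points supported on $X$, the partial derivative of $F$ in $c\in X$ is at least $f(c\mid X-c)$. With Lemma 4(c), this gives
$$F(z)\ge f(X)-\beta+\frac{t\beta}{1+\beta}\sum_{c\in S}\bar y_cf(c\mid X-c).$$
Using Lemma 4(b) twice, and $\bar y\le1$ on $S$,
$$\sum_{c\in S}\bar y_c\big(\pi(c)-f(c\mid X-c)\big)\le\frac1n\sum_v\frac{U_v(S)}{1+U_v(S)}\cdot\frac{U_v(K)}{1+U_v(X)}\le f(K\mid S).$$
Since $t\le1$, these two bounds yield
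$$F(z)\ge f(S)+\frac\Gamma{1+\beta}-\beta.\tag{9}$$
By (8) and (9), every reachable state satisfies
$$f(K\mid S)\le\Gamma\le\beta(1+\beta)^2.\tag{10}$$

*Step 3: a proportional intermediate set.* Let $K_\tau$ be the set of seat holders before round $\tau$. A seat that survives to the end is present whenever a later seat is created. By submodularity, the final value of $f(K\mid S)$ is therefore at least the total weight of the surviving seats. Property 2 now gives, for the final $\Gamma$,
$$\mathbb E\Gamma\ge(1-\delta)\beta'\cdot\frac1k\sum_{\tau=1}^k\mathbb E\,\mathrm{val}(K_\tau).$$
By (10), some reachable $K$ has
$$\mathrm{val}(K)\le\frac{(1+\beta)^2}{(1-\delta)^2t}\le\Big(\frac{1+\beta}{1-\beta}\Big)^3\le1+8\beta .$$
For $X=S\cup K$, inequalities (6) and (10) give $\mathrm{PF}(X)\le1+10\beta\le1+\varepsilon$.

*Step 4: completion.* Put $D_3=D_2+2D_0$. By (7) and the affordability of $S$, we have $1_X\preceq_{D_3}(1-\beta)y'$ for a slate $y'$. Let $D$ be $1/\beta$ times the error bound $2D_3+O(\sqrt d)$ of Lemma 6. It has the stated form.

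If $D_3\le\beta k$, Lemma 6 gives $W\supseteq X$ of size $k$ whose group counts are within $\beta D$ of those of $\bar x\in B$. Also $\mathrm{PF}(W)\le\mathrm{PF}(X)$. If $x^\circ$ has margin $D$, then $\bar x$ has margin $\beta D$, so $W$ is fair.

If $D_3>\beta k$, then $k<D$. Take any size-$k$ committee of maximum score. Its violation is at most $k$, and Lemma 4(d) applies. In this case margin $D$ forces $\ell_j=0$ and $u_j\ge k$ for all $j$, so the committee is then fair. $\square$

## 8 Conclusion

When no candidate is nearly indispensable, overlapping quotas and approximate core stability can be reconciled with a violation independent of the size of the election. Its dependence on the overlap is $\sqrt\Delta$, up to logarithmic factors. The powers of $1/\varepsilon$ and $1/\eta$ in our proof are large.

Two questions remain. We do not know whether constant violation requires the room condition. We also do not know whether it can be achieved in polynomial time, since our cancellation policy evaluates a game of exponential size.

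## A An Efficient Algorithm without the Room Condition

If a logarithmic violation is acceptable, neither room nor cancellation is needed. In this section $\gamma=0$.

**Theorem 14 (Logarithmic violation in polynomial time).** Let $B\ne\emptyset$ and $\varepsilon\in(0,1]$. In expected time polynomial in the input size and $1/\varepsilon$, one can find a size-$k$ committee $W$ with $\mathrm{PF}(W)\le1+\varepsilon$ and violation $\Delta\log(2mp)\cdot\mathrm{poly}(1/\varepsilon)$.

**Lemma 15 (Sampling).** Let $\delta,\chi\in(0,1/2]$. Suppose a rule runs for at most $T$ rounds with total $Q$, and let $K$ count its draws. With probability at least $1-\chi$, we have $(1-\delta)K\preceq_{D'}Q$, where $D'=O(d\,\delta^{-2}\log\frac{2pT}{\delta\chi})$.

*Proof.* Let $\nu=\delta/5$. For a fixed set $E\subseteq C$, the variable $\exp(\nu K(E)-(e^\nu-1)Q(E))$ has expectation at most 1. So $K(E)\le(1+\nu)Q(E)+r/\nu$, except with probability $e^{-r}$.

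Let $\theta_i=(1+\nu)^{-i}$ for $1\le i\le I$, where $I\ge1$ is least with $\theta_I\le1/T$. An *$i$-pattern* is a vector $\mu$ with $\|\mu\|_1\le1$ whose entries are multiples of $\nu\theta_i/d$. It defines the set $E=\{c:\mu\cdot a_c>(1-\nu)\theta_i\}$, which is empty if $\mu=0$. At most $(2(p+1)d/(\nu\theta_I))^s$ of these patterns have $s$ nonzero entries. Take a suitable $L=O(\log\frac{2pT}{\delta\chi})$. By a union bound, with probability at least $1-\chi$, every pattern with $s$ nonzero entries satisfies $K(E)\le(1+\nu)Q(E)+sL/\nu$.

Now let $\|\lambda\|_1=1$ and $g(c)=\lambda\cdot a_c$. Round $\lambda$ toward zero to an $i$-pattern, with $s_i$ nonzero entries and set $E_i$. Then $\{g>\theta_i\}\subseteq E_i\subseteq\{g>(1-2\nu)\theta_i\}$. Summing geometric series gives
$$g^+-\frac1T\le\sum_i\nu\theta_i1_{E_i}\le\frac{1+\nu}{1-2\nu}\,g^+,\qquad\sum_i\nu\theta_is_i\le\frac{2d}\nu .$$
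Hence $K(g^+)\le\frac{(1+\nu)^2}{1-2\nu}Q(g^+)+1+2dL/\nu^2$. Multiply by $1-\delta$. $\square$

*Proof of Theorem 14.* Use $\beta,\delta,t,\beta'$ from Section 7.3. Put $M=\lceil H(m)/(2\beta^2)\rceil$, and take $D'$ from Lemma 15 with $T=m$ and $\chi=\beta/(2M)$. Define affordability and $D_3$ as before, with $D_0=D'$ and $D_1=2D'$. If $D_3>\beta k$, local search finds a committee as in Lemma 4(d), and we are done.

Otherwise start from $S=\emptyset$ and run $M$ phases. A phase performs the $k$ rounds of Step 1 without cancellations, solving one linear program per round. It then forms $z$ as in Step 2, and replaces $S$ by an independent sample with probabilities $(1-\delta)z$. With probability at least $1-\beta$, all $2M$ applications of Lemma 15 succeed. In that event, every $S$ is affordable and (7) holds throughout.

Call a phase *good* if it meets a set $X=S\cup K$ with $\mathrm{PF}(X)\le1+\varepsilon$. In a phase that is not good, (6) gives $\mathrm{val}(K_\tau)\ge1+\varepsilon-\Gamma$ in every round, where $\Gamma$ is its final value. Let $r$ be the probability that some phase is good. As in Step 3, each phase satisfies $\mathbb E\Gamma\ge\frac{\beta'}k\sum_\tau\mathbb E\,\mathrm{val}(K_\tau)$. Hence
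$$(1+\beta)\,\mathbb E\Gamma\ge\beta'(1+\varepsilon)(1-r).$$
Inequality (9) does not use maximality. With Lemma 4(c), it shows that each phase raises the expected score by at least
$$\frac{\beta'(1+\varepsilon)(1-r)}{(1+\beta)^2}-\beta-2\beta^2\ge10\beta^2-2\beta r .$$
The score never exceeds $H(m)\le2\beta^2M$, so $r\ge4\beta$.

Thus, with probability at least $3\beta$, a run finds $X$ with $\mathrm{PF}(X)\le1+\varepsilon$ and $1_X\preceq_{D_3}(1-\beta)y$ for a slate $y$. Complete it as in Lemma 6 with $\eta=0$, using linear programming and Beck–Fiala rounding. The violation is $2D_3+O(d)$. The output can be checked in polynomial time, so we repeat until a run succeeds. $\square$

## B An Algorithm for Solid Coalitions

Suppose that voters have strict complete rankings. A set $T$ of voters is *solid* for $C'\subseteq C$ if each of them ranks $C'$ above all other candidates. Proportionality for such coalitions is the classical guarantee of STV. The following version needs no factor $1+\varepsilon$.

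**Theorem 16 (Solid coalitions).** If $B\ne\emptyset$, one can find in polynomial time a size-$k$ committee $W$ of violation at most $2\Delta-1$ with the following property. Whenever $T$ is solid for $C'$, either $|W\cap C'|\ge\lfloor k|T|/n\rfloor$ or no slate is supported on $C'\setminus W$.

Without quotas, the second alternative says that $C'\subseteq W$, which gives the usual axiom with the Hare quota. Under gender parity, it says that $C'$ has no unelected woman or no unelected man.

We use the following result of Király, Lau and Singh [16]. Suppose a point of a matroid base polytope meets integer lower and upper quotas, and each element lies in at most $\Delta$ groups. Then a base of violation at most $2\Delta-1$ can be found in polynomial time.

*Proof.* We first run a fractional form of the expanding approvals rule [4]. Start with $x=0$, and give each voter a budget of $k/n$. Process the sets $C'$ that are prefixes of some ranking, in order of increasing size. Let $T(C')$ contain all voters who are solid for $C'$.

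While these voters have budget left and some slate $y$ is supported on $\{c\in C':x_c<1\}$, add $sy/k$ to $x$. Take $s$ as large as their remaining budget and the bound $x\le1$ allow. Charge $s$ to them in a fixed order, recording a charge $s'$ as a payment of $s'y_c/k$ for each $c$. Each step fills a candidate or exhausts $T(C')$.

While $x(C)<k$, the total of $x$ on each type is less than the number of candidates of that type. So the unfilled candidates support a slate. The last set, $C'=C$, therefore exhausts all budgets, and we end with $x\in B$.

Next, group the payments into unit bundles, in the spirit of [24]. Process the prefixes in the same order. While the unbundled payments from $T(C')$ for candidates in $C'$ total at least 1, put one unit of them into a new bundle. This creates $k$ bundles. Join each bundle to the candidates it pays for.

The payments form a fractional matching that saturates the bundles. So $x$ lies in the base polytope of the resulting transversal matroid. Contract the candidates with $x_c=1$, adjust the quotas, and apply the result above. We obtain a base $W$ of violation at most $2\Delta-1$ that contains those candidates.

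Suppose that a slate is supported on $C'\setminus W$. Its candidates were never filled, so the voters in $T(C')$ spent their entire budgets on $C'$. After $C'$ is processed in the bundling stage, less than one unit of their payments remains unbundled. Every bundle containing one of their payments at that point was formed at a prefix contained in $C'$. Thus at least $\lfloor k|T(C')|/n\rfloor$ bundles have all their neighbors in $C'$, and they are matched to distinct members of $W$. Since $T\subseteq T(C')$, the theorem follows. $\square$
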